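\documentclass{article}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{abridged}{Theorem \ref{thm:main}, abridged}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathbb{P}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Ttran}{\mathsf{T}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\gap}{\mathsf{relgap}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\area}{\mathsf{area}}
\newcommand{\Mah}{\mathsf{M}}
\newcommand{\cheb}{\mathsf{Cheb}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Cluster robustness of randomized small-block Lanczos\\ under a small-ball condition}
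\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Randomized Small-Block Lanczos (RSBL) method computes $k$ eigenvalues of an $n\times n$ Hermitian matrix from $b<k$ random vectors. Its robustness to clustered eigenvalues is understood for Gaussian vectors, through arguments that use rotational invariance. We show that much less is needed. Suppose that the vectors are independent and that their component in each fixed direction has second moment at most one and has modulus at least $\alpha$ with constant probability. If $b\gtrsim\log k$, then with high probability $N=O((k/b)\log(2/\alpha))$ steps bring the tangent of the angle to the target subspace below $\mathrm{poly}(n)\,(32/\gap)^{2N}$, where $\gap$ is a relative eigenvalue gap of order proportional to $b$. This covers random signs, and Kronecker products of any number of Gaussian vectors. For $\log(1/\alpha)\lesssim b\lesssim k$, an example shows that the depth, and the leading term of the resulting number of matrix-vector multiplications, are optimal up to constants. For independent entries with bounded densities and second moments, and $b$ dividing $k$, we obtain the exact depth $k/b$ and the exponent $k/b-1$. We also prove a version for non-Hermitian matrices, with further logarithmic factors. The main tool is a bound on how long a random linear recurrence can satisfy a small-ball condition.
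\end{abstract}

\section{Introduction}

Let $A\in\C^{n\times n}$ be Hermitian and let $\Omega=[\omega_1,\dotsc,\omega_b]$ be an initial block. With about $b\ell$ matrix-vector multiplications (matvecs), the block Lanczos method extracts approximate eigenpairs from
\[
\Kr_\ell(A,\Omega):=\range[\Omega,A\Omega,\dotsc,A^{\ell-1}\Omega].
\]
The Randomized Small-Block Lanczos (RSBL) method draws $\Omega$ at random and uses it to compute $k>b$ eigenvalues. Write
\begin{equation}\label{eq:decomp}
A=[Q,Q_\perp]\,\diag\{\Lambda,\Lambda_\perp\}\,[Q,Q_\perp]^*,\qquad
\Lambda=\diag\{\lambda_1,\dotsc,\lambda_k\},\quad \lambda_1\ge\dotsb\ge\lambda_k,
\end{equation}
where $[Q,Q_\perp]$ is unitary, $\Lambda_\perp$ is diagonal, and $\Lambda$ holds the desired eigenvalues. For $1\le g<k$, their \emph{$g$th order relative gap} is
\[
\gap_g:=\min_{1\le i\le k-g}\frac{\lambda_i-\lambda_{i+g}}{\lambda_{\max}(A)-\lambda_{\min}(A)}.
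\]
Following Shao \cite{Shao}, we measure cluster robustness by
\begin{equation}\label{eq:angle}
\tan\angle\bigl(\range(Q),\Kr_N(A,\Omega)\bigr)
\end{equation}
at a depth $N$ of order $k/b$. The aim is a bound that involves a gap of order $b$ and has an exponent of order $k/b$. For extreme eigenvalues, Chebyshev acceleration then removes this large factor with a number of matvecs that does not grow with $b$.

For Gaussian $\Omega$, such a bound was conjectured in \cite{Shao} and proved by Kressner and Shao \cite{KS}. The Gaussian assumption is essential to the argument, because it makes the rows of $Q^*\Omega$ independent whatever the eigenvectors are. However, many initials are not Gaussian. Uniform entries and random signs are common choices, and in tensor computations one uses Kronecker products of short vectors \cite{BGKL}. In these cases the rows of $Q^*\Omega$ are dependent, in a way that is dictated by the unknown matrix.

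This paper asks which property of the initial makes a small block work. To find a single eigenvector, the initial must have a non-negligible component in its direction. Since the direction is unknown, one is led to the following small-ball condition.

\begin{definition}\label{def:nd}
Let $\alpha,p\in(0,1]$. A random vector $\omega\in\C^n$ is $(\alpha,p)$-nondegenerate if
\[
\E\abs{x^*\omega}^2\le1\quad\text{and}\quad\Pr\bigl(\abs{x^*\omega}\ge\alpha\bigr)\ge p\qquad\text{for every unit vector }x\in\C^n.
\]
\end{definition}

For real $\omega$ it is enough to test real $x$, at the price of dividing $\alpha$ by $\sqrt2$. Our main result is that this condition, which concerns one direction at a time, already gives cluster robustness.

\begin{abridged}
Let the columns of $\Omega$ be independent and $(\alpha,p)$-nondegenerate, where $b<k$ and $pb\ge\max\{6g,96\log(k/\delta)\}$. If $\gap_g>0$, then with probability at least $1-3\delta$,
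\[
\tan\angle\bigl(\range(Q),\Kr_N(A,\Omega)\bigr)\le\Bigl(\frac n\delta\Bigr)^{10}\Bigl(\frac{32}{\gap_g}\Bigr)^{2N},
\qquad N=\Bigl\lceil\frac{Ck}{pb}\log\frac2{\alpha p}\Bigr\rceil,
\]
where $C$ is an absolute constant.
\end{abridged}

A small block can only succeed if a typical column contributes about $k/b$ new directions. Definition~\ref{def:nd} does not visibly ensure this. It allows a column to take only polynomially many values, or to lie on a variety of dimension $O(\log n)$, and it allows the distribution to be adapted to $A$. In fact, the distribution does affect the depth. We complement the main result in three ways.
\begin{itemize}
\item The factor $\log(1/\alpha)$ is necessary when $\log(1/\alpha)\lesssim b\lesssim k$ (Theorem~\ref{thm:lower}). For a single eigenvector, a small $\alpha$ adds a logarithmic term to the cost. For a cluster, it can \emph{multiply} the cost by that logarithm.
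\item If the entries of $\Omega$ are independent, with bounded densities and second moments, and $k=bd$, then the conjectured bound of \cite{Shao} holds in its exact form, at depth $d$ and with exponent $d-1$ (Theorem~\ref{thm:exact}).
\item For arbitrary square matrices, including defective ones, a version of the main result holds with further logarithmic factors and with a singular value separation in place of the gap (Theorem~\ref{thm:general}).
\end{itemize}

The idea of the main proof is as follows. If the existing columns leave a direction $x$ uncovered, and a new column $\omega$ contributes few directions, then the sequence $x^*A^j\omega$ nearly satisfies a short linear recurrence. In the basis of Ritz vectors generated by $x$, the coordinates of $\omega$ are then close to weighted values of a rational function of low degree. Such a function is very smooth on most small groups of Ritz values. This produces a fixed direction in which $\omega$ is usually tiny, contradicting nondegeneracy.

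\begin{remark}
All results are in exact arithmetic. The constant $C$ from our proof is large, so Theorem~\ref{thm:main} describes how the cost scales with $b$. It says little about block sizes such as $2$ or $3$. Theorem~\ref{thm:exact} gives the exact exponent for those sizes as well.
\end{remark}

\paragraph{Relation to \cite{KS} and \cite{CEMMR}.}
Both papers treat Gaussian initials at depth $d=k/b$. Kressner and Shao \cite{KS} obtain a $b$th order gap with the optimal exponent $d-1$, and a prefactor exponential in $k$. Chen, Epperly, Meyer, Musco and Rao \cite{CEMMR} obtain a polynomial prefactor and an exponent $O(d)$, but with $\gap_1$. The earlier bound of \cite{MMM} has a $b$th order gap but needs depth $k-b+1$. Theorem~\ref{thm:main} combines a high-order gap, an exponent $O(d)$ and a polynomial prefactor, at the price of a constant factor in the depth. Even for Gaussian initials, this removes a term $bk$ from the matvec count of \cite{KS}; see Section~\ref{sec:app}.

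Sparse Gaussian initials appear in \cite{PV,Nie}, for matrices with separated eigenvalues and for large blocks. When $b\gtrsim k$ no Krylov structure is involved, and non-Gaussian initials are covered by the small-ball method \cite{KM} and by the theory of structured sketches \cite{BGKL,CEMT}. We are not aware of an earlier bound at depth $O(k/b)$ that assumes only a small-ball condition.

\paragraph{Notation.}
The symbol $\norm\cdot$ stands for the Euclidean and spectral norms, and singular values are ordered as $\sigma_1\ge\sigma_2\ge\dotsb$. The angle $\angle(\mathcal X,\mathcal Y)$ is the largest angle between a vector of $\mathcal X$ and the subspace $\mathcal Y$. The letters $C,C_0,C_1,c_0$ denote positive absolute constants, and $C$ may change between occurrences.

Let $\poly_j$ be the space of complex polynomials of degree at most $j$, with coefficient norms $\norm\cdot_1$ and $\norm\cdot_2$. The Mahler measure of $h(t)=a\prod_j(t-z_j)$ is $\Mah(h):=\abs a\prod_j\max\{1,\abs{z_j}\}$. It is multiplicative, and
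\begin{equation}\label{eq:mahler}
\norm h_2\le\norm h_1\le2^{\deg h}\,\Mah(h).
\end{equation}
Up to a unimodular constant, a polynomial with $\Mah(h)=1$ is a product of factors
\[
\phi_z(t):=(t-z)/\max\{1,\abs z\}.
\]

\section{Random linear recurrences}

We first prove two deterministic lemmas, one on finite sets in the plane and one on rational functions. We combine them into a theorem on random recurrences and then apply it to block Krylov matrices.

\subsection{Disjoint rings}

A \emph{ring} $G$ is specified by a center $z_G\in\C$ and radii $0\le\rho_-\le\rho_+$ with $\rho_+>0$. For $a\ge1$, put
\[
G[a]:=\{z\in\C:\ \rho_-/a\le\abs{z-z_G}\le a\rho_+\}.
\]
The case $\rho_-=0$ gives discs. Holes are needed for points that are spread over many scales, as in the box-decomposition trees of \cite{AMNSW}.

\begin{lemma}\label{lem:rings}
Let $Z\subset\C$ be finite and let $2\le r\le\abs Z$. There are at least $c_0\abs Z/r$ rings $G$ such that each $G[1]$ contains at least $r$ points of $Z$ and the sets $G[4]$ are pairwise disjoint.
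\end{lemma}

\begin{proof}
For $i=1,2,\dotsc$, choose a smallest closed disc containing at least $r$ of the remaining points. Let $c_i$ be its center, $\rho_i>0$ its radius, and $J_i$ a set of $r$ remaining points in it. Then delete all points within distance $2000\rho_i$ of $c_i$. Stop when fewer than $r$ points remain.

The radii are nondecreasing. The deleted disc is covered by $C$ discs of radius $\rho_i/2$, each containing fewer than $r$ remaining points. Hence there are at least $\abs Z/((C+1)r)$ steps. For $i<j$, the points of $J_j$ are farther than $2000\rho_i$ from $c_i$. Therefore
\begin{equation}\label{eq:scale}
i<j\ \text{ and }\ \abs{c_i-c_j}\le60\rho_j\quad\Longrightarrow\quad 2000\rho_i\le61\rho_j\quad\Longrightarrow\quad31\rho_i\le\rho_j.
\end{equation}

Define the parent of $i$ as the least $j>i$ with $\abs{c_i-c_j}\le30\rho_j$, if there is one. In the resulting forest, at least half of the vertices have at most one child. We attach a ring $G_j$ to each such vertex $j$. If $j$ has a child $i$ with $\abs{c_i-c_j}\le5\rho_j$, take the center $c_i$ and the radii $2000\rho_i$ and $6\rho_j$. Otherwise, take the center $c_j$ and the radii $0$ and $\rho_j$. In both cases $J_j\subset G_j[1]$, and $G_j[4]$ lies within distance $29\rho_j$ of $c_j$.

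Suppose that $z\in G_{j'}[4]\cap G_j[4]$ with $j'<j$. Consider any $i<j$ with $\abs{z-c_i}\le31\rho_i$, for instance $i=j'$. Then $\abs{c_i-c_j}\le31\rho_i+29\rho_j\le60\rho_j$, and \eqref{eq:scale} improves this to $\abs{c_i-c_j}\le30\rho_j$. So $i$ has a parent $i'\le j$. By \eqref{eq:scale} again, $\abs{z-c_{i'}}\le31\rho_i+30\rho_{i'}\le31\rho_{i'}$.

Repeating this step, we reach the unique child $i$ of $j$, and it satisfies $\abs{z-c_i}\le31\rho_i\le\rho_j$. If $G_j$ has a hole, then $z$ lies in the hole of $G_j[4]$, whose radius is $500\rho_i$. If $G_j$ is a disc, then $\abs{c_i-c_j}\le\rho_j+4\rho_j$, contrary to the choice of $G_j$. Both cases are impossible.
\end{proof}

\subsection{Upper bound on a rational function over a ring}

Give the Riemann sphere the metric $\abs{dw}/(1+\abs w^2)$, which has total area $\pi$. For a rational function $f$ and a set $S\subset\C$, put
\[
\area_f(S):=\int_S\frac{\abs{f'}^2}{(1+\abs f^2)^2}.
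\]
This is the area of $f(S)$ counted with multiplicity, so $\area_f(\C)=\pi\deg f$. The next lemma is an instance of the classical length--area method \cite{Ahlfors}.

\begin{lemma}\label{lem:area}
Let $f$ be rational and let $G$ be a ring with $\area_f(G[4])\le10^{-3}$. Suppose that $\abs f\le1$ at some point of $G[1]$. Then $\abs f\le2$ on $G[2]$. Moreover, for every $m\ge0$, the function $f$ is uniformly within $2^{2-m}$ on $G[1]$ of an element of
\[
\mathcal L_m(G):=\operatorname{span}\{(z-z_G)^j:\ \abs j\le m\},
\]
where negative powers are omitted if $\rho_-=0$.
\end{lemma}

\begin{proof}
We may assume that $f$ is not constant. Let $l(\rho)$ be the spherical length of the image of the circle $\abs{z-z_G}=\rho$. By the Cauchy--Schwarz inequality,
\[
\int_{2\rho_+}^{4\rho_+}l(\rho)^2\,\frac{d\rho}\rho\le2\pi\cdot10^{-3}.
\]
Hence $l(\rho)\le0.1$ for some $\rho\in(2\rho_+,4\rho_+)$. If $\rho_->0$, the same holds for some $\rho\in(\rho_-/4,\rho_-/2)$. Let $D\supset G[2]$ be the open annulus or disc bounded by these circles. Then $f(\partial D)$ lies in at most two closed spherical caps of radius $0.05$.

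The complement $U$ of these caps is connected and has area greater than $3$. The set $f(D)\cap U=f(\overline D)\cap U$ is both open and closed in $U$. It cannot equal $U$, because $\area_f(D)\le10^{-3}$, so it is empty. The connected set $f(D)$ thus lies in the union of the caps and has diameter at most $0.2$. Since $0.2<\arctan2-\arctan1$, we get $\abs f\le2$ on $D$.

By Cauchy's estimates on $G[2]$, the term of index $j$ in the Laurent series of $f$ is at most $2\cdot2^{-\abs j}$ on $G[1]$. Summing over $\abs j>m$ gives the second claim.
\end{proof}

\subsection{Length of a nondegenerate recurrence}

A linear functional $L$ on $\poly_{N-1}$ is the same as a sequence $L(1),L(t),\dotsc,L(t^{N-1})$. The sequence satisfies the recurrence with characteristic polynomial $q$ exactly when $L$ vanishes on the multiples of $q$ in $\poly_{N-1}$.

\begin{definition}[Regular norm]\label{def:reg}
Let $\kappa\ge1$. A norm on $\poly_{N-1}$ is $\kappa$-regular if there are a polynomial $\psi$ of degree $N$ and at least $N/2$ distinct roots $z_i$ of $\psi$ with the following property. With $\psi_i(t):=\psi(t)/(t-z_i)$ and $l_i:=\psi_i/\norm{\psi_i}$,
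\[
\max_i\abs{c_i}\le\kappa\,\Bigl\lVert\sum_ic_il_i\Bigr\rVert\qquad\text{for all coefficients }c_i.
\]
\end{definition}

\begin{theorem}\label{thm:rec}
Let $\norm\cdot$ be a $\kappa$-regular norm on $\poly_{N-1}$, let $s\ge1$, and let $0<\beta\le1$. Let $q$ be a random polynomial of degree less than $s$ that does not vanish at any $z_i$. Let $L$ be a random linear functional on $\poly_{N-1}$ that vanishes on the multiples of $q$. If
\[
\E\abs{L(h)}^2\le4\norm h^2\quad\text{and}\quad\Pr\bigl(\abs{L(h)}\ge\beta\norm h\bigr)\ge\tfrac12\qquad\text{for all }h\in\poly_{N-1},
\]
then $N\le C_0\,s\log(2\kappa/\beta)$.
\end{theorem}

\begin{proof}
Let $m$ be the least positive integer such that, with $r:=2m+2$,
\begin{equation}\label{eq:m}
2^m>128\,r\kappa/\beta^2.
\end{equation}
Then $r\le C\log(2\kappa/\beta)$. We assume that $N/(sr)$ exceeds a large absolute constant and derive a contradiction.

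\emph{Step 1: the coordinates of $L$ are weighted values of a rational function.}
Extend $L$ to all polynomials by $L(h):=L(h\bmod q)$, and apply it to the identity
\[
q(z_i)\psi_i(t)=q(t)\psi_i(t)-\psi(t)\frac{q(t)-q(z_i)}{t-z_i}.
\]
This gives
\begin{equation}\label{eq:rat}
Y_i:=L(l_i)=\frac1{\norm{\psi_i}}\,\frac{u(z_i)}{q(z_i)},\qquad\text{where}\quad u(z):=-L\Bigl(\psi(t)\frac{q(t)-q(z)}{t-z}\Bigr)
\end{equation}
is a polynomial of degree less than $s$.

\emph{Step 2: removing the weights.}
For each $i$ we have $\Pr(\beta\le\abs{Y_i}\le4)\ge\frac12-\frac14$. So there is a realization, denoted by $Y_i^0,u_0,q_0$, for which
\[
Z:=\{z_i:\ \beta\le\abs{Y_i^0}\le4\}
\]
has at least $N/8$ elements. Fix this realization, and define the random rational function
\[
f:=\frac\beta8\cdot\frac{u\,q_0}{q\,u_0},\qquad\deg f\le2s.
\]
By \eqref{eq:rat}, $f(z_i)=\beta Y_i/(8Y_i^0)$ for $z_i\in Z$. In particular, $\Pr(\abs{f(z_i)}>1)\le\Pr(\abs{Y_i}>8)\le1/16$.

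\emph{Step 3: a direction in which $L$ is small.}
Apply Lemma~\ref{lem:rings} to $Z$ and $r$. The sets $G[4]$ are disjoint and $\area_f(\C)\le2\pi s$. Hence one of the rings satisfies
\[
\E\,\area_f(G[4])\le\frac{16\pi sr}{c_0N}\le\frac{10^{-3}}{16}.
\]
Let $J$ index $r$ points of $Z\cap G[1]$. Since $\dim\mathcal L_m(G)<r$, there are deterministic coefficients $c_i$ with $\max_{i\in J}\abs{c_i}=1$ and $\sum_{i\in J}c_i\varphi(z_i)=0$ for all $\varphi\in\mathcal L_m(G)$. Put
\[
h:=\sum_{i\in J}\frac{c_i}{Y_i^0}\,l_i.
\]
Regularity gives $\norm h\ge1/(4\kappa)$. By Markov's inequality and Step 2, the hypotheses of Lemma~\ref{lem:area} hold with probability at least $7/8$. In that event,
\[
\abs{L(h)}=\frac8\beta\Bigl\lvert\sum_{i\in J}c_if(z_i)\Bigr\rvert\le\frac{32\,r\,2^{-m}}\beta<\frac\beta{4\kappa}\le\beta\norm h,
\]
where we used \eqref{eq:m}. This contradicts the small-ball hypothesis for $h$.
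\end{proof}

\subsection{Counting productive columns}

Only about $k/s$ columns can each add $s$ new directions in $\C^k$. The next lemma is a quantitative form of this fact. It uses a determinant as a potential, as is customary in the analysis of linear bandits \cite{APS}.

\begin{lemma}\label{lem:count}
Let $K_1,\dotsc,K_b$ be independent random $k\times s$ matrices, let $0<\tau<1$, and put $M_j:=\tau^4I+\sum_{i\le j}K_iK_i^*$. Call step $j$ productive if $K_j^*M_{j-1}^{-1}K_j\succeq\tau^{-2}I$. Let $p_j$ be the probability of this event given $K_1,\dotsc,K_{j-1}$. If $pbs\ge6k$, then
\[
\Pr\bigl(\norm{M_b}\le\tau^{-2}\ \text{ and }\ p_j\ge p\text{ for all }j\bigr)\le e^{-pb/8}.
\]
\end{lemma}

\begin{proof}
We have $\det M_j=\det M_{j-1}\cdot\det(I+K_j^*M_{j-1}^{-1}K_j)$. So the determinant never decreases, and a productive step multiplies it by at least $\tau^{-2s}$. If $\norm{M_b}\le\tau^{-2}$, then $\det M_b/\det M_0\le\tau^{-6k}$, and there are at most $3k/s\le pb/2$ productive steps.

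Let $I_j$ be the indicator that step $j$ is productive. The product $\prod_j2^{-I_j}/(1-p_j/2)$ has expectation one. On the event in question it is at least $2^{-pb/2}e^{pb/2}\ge e^{pb/8}$. Markov's inequality finishes the proof.
\end{proof}

A first consequence is a standard estimate for subspaces of dimension at most $b$. We include the proof for completeness.

\begin{lemma}\label{lem:window}
Let $X\in\C^{g\times b}$ have independent columns $\xi_j$.
\begin{enumerate}
\item[(a)] Suppose that the columns are $(\alpha,p)$-nondegenerate, $pb\ge6g$, and $R\ge1$. Then the probability that $\norm X\le R$ and $\sigma_g(X)\le\alpha^2/(4R^2)$ is at most $e^{-pb/8}$.
\item[(b)] Suppose that $g=b$ and $\Pr(\abs{y^*\xi_j}<\eta)\le\epsilon$ for all $j$ and all unit vectors $y$. Then $\sigma_b(X)\ge\eta/\sqrt b$ with probability at least $1-b\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use Lemma~\ref{lem:count} with $K_j=\xi_j$ and $\tau=\alpha/(2R)$. If $\norm X\le R$, then $\norm{M_b}\le\tau^{-2}$. If $\sigma_g(X)\le\tau^2$, then each $M_{j-1}$ has a unit eigenvector $y$ with eigenvalue at most $2\tau^4$. Thus $\xi_j^*M_{j-1}^{-1}\xi_j\ge\abs{y^*\xi_j}^2/(2\tau^4)$, which is at least $\tau^{-2}$ whenever $\abs{y^*\xi_j}\ge\alpha$. Hence $p_j\ge p$ for all $j$.

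(b) With probability at least $1-b\epsilon$, every column is at distance at least $\eta$ from the span of the others. Then every row of $X^{-1}$ has norm at most $1/\eta$.
\end{proof}

\subsection{Rich vectors}

Let $B\in\C^{k\times k}$ with $\norm B\le1$, let $\Xi\in\C^{k\times b}$, and put
\begin{equation}\label{eq:K}
K:=[\Xi,B\Xi,\dotsc,B^{N-1}\Xi].
\end{equation}
We want a lower bound on $\norm{x^*K}$ for all unit vectors $x$. By \eqref{eq:mahler},
\begin{equation}\label{eq:filter}
\norm{x^*h(B)\Xi}\le2^N\Mah(h)\,\norm{x^*K}\qquad\text{for }h\in\poly_{N-1}.
\end{equation}
In the spirit of \cite{RV,PV}, we split the unit sphere into two parts. The split is based on the seminorm $\norm h_x:=\norm{x^*h(B)}$.

\begin{definition}[Rich vector]
A unit vector $x$ is $(\theta,\kappa)$-rich if $\norm h_x\ge\theta\,\Mah(h)$ for all $h\in\poly_{N-1}$ and the norm $\norm\cdot_x$ on $\poly_{N-1}$ is $\kappa$-regular.
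\end{definition}

\begin{proposition}\label{prop:rich}
Let $\Xi$ have $b<k$ independent $(\alpha,p)$-nondegenerate columns. Let $0<\theta\le1$ and $\kappa,R\ge1$, and suppose that
\[
N\ge C_1\frac k{pb}\log\frac{2\kappa}{\alpha p},\qquad\tau:=\frac{\alpha\sqrt p\,\theta}{12\,R\,2^N}.
\]
Then the probability that $\norm\Xi\le R$ and some $(\theta,\kappa)$-rich vector $x$ satisfies $\norm{x^*K}\le\tau^2$ is at most $e^{-pb/96}$. It is zero if $N>k$.
\end{proposition}

\begin{proof}
If $N>k$, the characteristic polynomial of $B$ shows that no vector is rich. For large $C_1$ this covers the case $pb<3$, so we assume $pb\ge3$.

\emph{Step 1: raising $p$ to $3/4$.}
Put $m=\lceil2/p\rceil\le3/p$ and form $b'=\lfloor b/m\rfloor\ge pb/6$ disjoint groups of $m$ columns. Combine the columns of each group with an independent coefficient vector $\zeta$ that is uniform on the unit sphere of $\C^m$. Call the results $\xi_1,\dotsc,\xi_{b'}$.

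For a fixed unit vector $y$, some column of a group has a component of size at least $\alpha$ along $y$ with probability at least $1-e^{-2}$. Also, $\Pr(\abs{v^*\zeta}^2<\norm v^2/(9m))\le1/9$ for fixed $v$. Since $\frac89(1-e^{-2})>\frac34$, the vectors $\xi_j$ are independent and $(\alpha_*,3/4)$-nondegenerate, with $\alpha_*:=\alpha\sqrt p/6$.

The matrix $[\xi_1,\dotsc,\xi_{b'}]$ is $\Xi$ times a matrix with orthonormal columns. So passing to it increases neither $\norm\Xi$ nor $\norm{x^*K}$.

\emph{Step 2: reduction to a single column.}
Put $s=\lceil12k/b'\rceil\le73k/(pb)$, so that $s\le N$ for large $C_1$. We use Lemma~\ref{lem:count} with $K_j=[\xi_j,B\xi_j,\dotsc,B^{s-1}\xi_j]$ for $j\le b'$, and with $1/2$ in place of $p$. If $\norm\Xi\le R$, then $\norm{M_{b'}}\le1+sR^2\le\tau^{-2}$. Since $e^{-b'/16}\le e^{-pb/96}$, it remains to prove the following claim about fixed values of $\xi_1,\dotsc,\xi_{j-1}$:
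\begin{equation}\label{eq:claim}
\text{if a rich vector $x$ satisfies }\sum_{i<j}\sum_{a<N}\abs{x^*B^a\xi_i}^2\le\tau^4,\text{ then }p_j\ge\tfrac12.
\end{equation}
From now on, these values and $x$ are fixed, and only $\xi_j$ is random.

\emph{Step 3: an unproductive column gives a recurrence.}
Suppose that $p_j<1/2$, and condition on step $j$ being unproductive. Then there is $q\in\poly_{s-1}$ with
\[
\norm q_2=1\quad\text{and}\quad\norm{M_{j-1}^{-1/2}q(B)\xi_j}<1/\tau.
\]
The inequality is strict. We may therefore select $q$ measurably from a countable dense set of normalized polynomials that have degree exactly $s-1$ and do not vanish at the nodes $z_i$ of Definition~\ref{def:reg}.

For $0\le a\le N-s$, the hypothesis in \eqref{eq:claim} gives $\norm{x^*B^aM_{j-1}^{1/2}}^2\le2\tau^4$. Hence $\abs{x^*B^aq(B)\xi_j}\le\sqrt2\,\tau$. Put $L_0(h):=x^*h(B)\xi_j$. For $h\in\poly_{N-s}$, we apply \eqref{eq:mahler} to $h$ and to $q$ and obtain
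\[
\abs{L_0(qh)}\le\sqrt2\,\tau\norm h_1\norm q_2\le2^N\tau\,\Mah(qh)\le\frac{2^N\tau}\theta\norm{qh}_x\le\frac{\alpha_*}2\norm{qh}_x.
\]
Let $\Pi$ be the orthogonal projector of $(\poly_{N-1},\norm\cdot_x)$ onto $q\,\poly_{N-s}$, and put $L:=L_0-L_0\circ\Pi$. Then $L$ vanishes on the multiples of $q$, and $\abs{L(h)-L_0(h)}\le\frac12\alpha_*\norm h_x$ for all $h\in\poly_{N-1}$.

We conditioned on an event of probability greater than $1/2$. So the nondegeneracy of $\xi_j$ gives, under the conditional law,
\[
\E\abs{L(h)}^2\le\bigl(\sqrt2+\tfrac12\bigr)^2\norm h_x^2\le4\norm h_x^2,\qquad
\Pr\bigl(\abs{L(h)}\ge\tfrac12\alpha_*\norm h_x\bigr)\ge\tfrac12.
\]
Theorem~\ref{thm:rec} yields $N\le C_0s\log(4\kappa/\alpha_*)$. This is false for large $C_1$, which proves \eqref{eq:claim}.
\end{proof}

\section{Cluster robustness of RSBL}

We now prove the main bound and show that its depth is optimal. We then turn to the exact exponent, to non-Hermitian matrices, and to applications.

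\subsection{Main theoretical result}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A$ be Hermitian with decomposition \eqref{eq:decomp}. Let $1\le g\le b<k<n$, $\gap_g>0$ and $0<\delta<1$. Let the columns $\omega_j$ of $\Omega\in\C^{n\times b}$ be independent and $(\alpha,p)$-nondegenerate. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] We have $pb\ge6g$ and $pb\ge96\log(k/\delta)$. In this case, put $\eta=1$ and
\[
N=\Bigl\lceil\frac{Ck}{pb}\log\frac2{\alpha p}\Bigr\rceil.
\]
\item[(b)] We have $g=b$, and $\eta\in(0,1]$ satisfies $\Pr(\abs{x^*\omega_j}<\eta)\le\delta/(kb)$ for all $j$ and all unit vectors $x$. In this case, put
\[
N=\Bigl\lceil\frac{Ck}{pb}\log\frac2{\alpha p\delta}\Bigr\rceil.
\]
\end{enumerate}
Then, with probability at least $1-3\delta$,
\begin{equation}\label{eq:main}
\tan\angle\bigl(\range(Q),\Kr_N(A,\Omega)\bigr)\le\frac1{\eta^2}\Bigl(\frac n\delta\Bigr)^{10}\Bigl(\frac{32}{\gap_g}\Bigr)^{2N}.
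\end{equation}
\end{theorem}

\begin{proof}
Shifting and scaling $A$ does not change the Krylov subspace. So we assume $\lambda_{\min}(A)=0$ and $\lambda_{\max}(A)=1$, and write $\Delta=\gap_g$. Define $K$ by \eqref{eq:K} with $B=\Lambda$ and $\Xi=Q^*\Omega$. Define $K_\perp$ in the same way from $\Lambda_\perp$ and $Q_\perp^*\Omega$. If $K$ has full row rank, then $\Kr_N(A,\Omega)$ contains the range of $Q+Q_\perp K_\perp K^\dagger$. Hence
\begin{equation}\label{eq:tan}
\tan\angle\bigl(\range(Q),\Kr_N(A,\Omega)\bigr)\le\norm{K_\perp K^\dagger}\le\frac{\sqrt N\,\norm\Omega}{\sigma_k(K)}.
\end{equation}

Put $R=n/\sqrt\delta$. Put $\sigma=\alpha^2/(4R^2)$ in case (a) and $\sigma=\eta/\sqrt b$ in case (b). Let
\[
\theta:=\frac\sigma{2R\sqrt k}\Bigl(\frac\Delta8\Bigr)^N,
\]
and let $\tau$ be as in Proposition~\ref{prop:rich}. With probability at least $1-3\delta$, all of the following hold:
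\begin{enumerate}
\item[(i)] $\norm\Omega_\fro\le R$;
\item[(ii)] $\norm{y^*\Xi}\ge\sigma\norm y$ whenever $y$ is supported on at most $g$ consecutive indices;
\item[(iii)] $\norm{x^*K}>\tau^2$ for every $(\theta,1)$-rich vector $x$.
\end{enumerate}
Indeed, (i) follows from Markov's inequality, and (ii) from Lemma~\ref{lem:window} with a union bound over at most $k$ index sets. Statement (iii) is Proposition~\ref{prop:rich}. Its failure probability is at most $\delta$ if $pb\ge96\log(1/\delta)$. Otherwise we are in case (b) and $N>k$, so that it is zero.

We claim that (i)--(iii) imply $\norm{x^*K}\ge\tau^2$ for every unit vector $x$. Note that $\norm\cdot_x$ is the norm of $L^2(\mu)$, where $\mu$ puts mass $\abs{x_i}^2$ at $\lambda_i$.

\emph{Case 1: $\norm h_x\ge\theta\,\Mah(h)$ for all $h\in\poly_{N-1}$.}
Then $\mu$ has at least $N$ support points. The monic polynomial $\psi$ of degree $N$ that is orthogonal to $\poly_{N-1}$ has $N$ distinct real roots $z_i$. For $i\ne j$,
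\[
\int\psi_i\psi_j\,d\mu=\int\psi(t)\,\frac{\psi(t)}{(t-z_i)(t-z_j)}\,d\mu(t)=0.
\]
So the polynomials $l_i$ are orthonormal, $x$ is $(\theta,1)$-rich, and (iii) applies.

\emph{Case 2: $\norm h_x<\theta$ for some $h\in\poly_{N-1}$ with $\Mah(h)=1$.}
We use a factor of $h$ to localize $x$. Choose $i_0$ with $\abs{x_{i_0}}\ge k^{-1/2}$. Write $h=h_1h_2$, where $h_1$ is the product of the factors $\phi_z$ with $\abs{z-\lambda_{i_0}}<\Delta/4$. Let $n_1$ and $n_2$ be the degrees of $h_1$ and $h_2$. By treating $\abs z\le2$ and $\abs z>2$ separately, we see that
\[
\abs{\phi_z(\lambda)}\ge\Delta/8\qquad\text{if }\lambda\in[0,1]\text{ and }\abs{z-\lambda}\ge\Delta/4.
\]
Put $y^*=x^*h_2(\Lambda)$. Split $y=y_1+y_2$, where $y_1$ keeps the indices $i$ with $\abs{\lambda_i-\lambda_{i_0}}<\Delta/2$. These indices are consecutive, and there are at most $g$ of them. We have
\[
\norm{y_1}\ge k^{-1/2}(\Delta/8)^{n_2}\quad\text{and}\quad\norm{y_2}\le\theta\,(8/\Delta)^{n_1}.
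\]
Since $n_1+n_2\le N$, statements (i) and (ii) give
\[
\norm{y^*\Xi}\ge\sigma\norm{y_1}-R\norm{y_2}\ge\frac\sigma{2\sqrt k}\Bigl(\frac\Delta8\Bigr)^{n_2}\ge\theta.
\]
By \eqref{eq:filter}, $\norm{x^*K}\ge2^{-N}\theta\ge\tau^2$. This proves the claim.

Inserting $\sigma_k(K)\ge\tau^2$ into \eqref{eq:tan}, we obtain
\[
\norm{K_\perp K^\dagger}\le\frac{576\sqrt N\,kR^5}{\alpha^2p\,\sigma^2}\Bigl(\frac{16}\Delta\Bigr)^{2N}
\le\frac{9216\sqrt N}{\alpha^6p}\cdot\frac1{\eta^2}\Bigl(\frac n\delta\Bigr)^{10}\Bigl(\frac{16}\Delta\Bigr)^{2N}.
\]
Since $N\ge C\log(2/(\alpha p))$, the first factor on the right is at most $4^N$ for large $C$.
\end{proof}

No separation between $\Lambda$ and $\Lambda_\perp$ is assumed, so the theorem applies to interior eigenvalues. The two requirements in (a) reflect real obstructions. If only about $pb$ columns are nonzero, an eigenvalue of larger multiplicity cannot be captured. If $A$ is diagonal and the entries of $\Omega$ vanish independently with probability $1/2$, then for $b\le\frac12\log_2k$ and large $k$, some desired eigenvector is orthogonal to all columns with high probability.

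\subsection{Optimality of the depth}

When $\Lambda$ holds the $k$ largest eigenvalues and $\lambda_{k+1}$ is the next one, the \emph{exterior gap} is
\[
(\lambda_k-\lambda_{k+1})/(\lambda_k-\lambda_{\min}(A)).
\]
In the following theorem, $w$ plays the role of $\log(1/\alpha)$.

\begin{theorem}\label{thm:lower}
Let $m,w\ge1$ and $s\ge64$ be integers, put $b=mw$ and $k=2sb$, and let $0<\gamma\le1$. There are a real symmetric matrix $A$ and a real $(e^{-Cw},1/2)$-nondegenerate vector $\omega$ with $\E\,\omega\omega^\Ttran=I$ such that the following holds. The $k$ largest eigenvalues of $A$ are simple, $\gap_1$ is as small as desired, and the exterior gap lies in $[\gamma/3,\gamma]$. If $\Omega$ consists of $b$ independent copies of $\omega$, then:
\begin{enumerate}
\item[(a)] $\tan\angle(\range(Q),\Kr_\ell(A,\Omega))=\infty$ for all $\ell\le kw/(2b)$;
\item[(b)] with probability at least $0.9$, this tangent is at least $1$ whenever
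\[
b\ell\le\frac{kw}{20\sqrt\gamma}\log\frac1{\gap_1}.
\]
\end{enumerate}
\end{theorem}

We use the trigonometric Remez inequality \cite[Thm.~5.1.2]{BE}: if a real trigonometric polynomial of degree at most $j$ is bounded by $1$ in modulus outside a subset of $[0,2\pi)$ of measure at most $\epsilon\le\pi/2$, then it is bounded by $e^{Cj\epsilon}$ everywhere.

\begin{proof}
Put $r=2sw$, so that $k=mr$. Let $v(\vartheta)=(\sin j\vartheta)_{j=1}^r$ and
\[
\xi:=\sqrt{2/s}\,\sum_{i=1}^s\zeta_i\otimes v(\vartheta_i)\in\R^k,
\]
where the $\zeta_i\in\R^m$ are standard Gaussian, the $\vartheta_i$ are uniform on $[0,2\pi)$, and all are independent. Let $\omega$ consist of $\xi$ followed by $n-k$ independent standard Gaussian entries, with $n$ chosen below. Then $\E\,\omega\omega^\Ttran=I$.

\emph{Nondegeneracy.}
For a real unit vector $x\in\R^k$, put $T(\vartheta)=2\norm{(I_m\otimes v(\vartheta))^\Ttran x}^2$. This is a nonnegative trigonometric polynomial of degree at most $2r$ and mean one. Given the $\vartheta_i$, the variable $x^\Ttran\xi$ is centered Gaussian with variance $\frac1s\sum_iT(\vartheta_i)$.

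Choose $t_*>0$ with $\Pr(T>t_*)\le16/s\le\Pr(T\ge t_*)$. The Remez inequality gives $\max T\le e^{Cw}t_*$. So $\widetilde T:=\min\{T,t_*\}$ has mean $a\ge\max\{e^{-Cw},16t_*/s\}$. The average of the $s$ values $\widetilde T(\vartheta_i)$ has variance at most $t_*a/s\le a^2/16$. It is therefore at least $a/2$ with probability at least $3/4$.

Including the Gaussian entries, it follows that for every real unit vector $x\in\R^n$, the conditional variance of $x^\Ttran\omega$ is at least $e^{-Cw}/2$ with probability at least $3/4$. A standard Gaussian exceeds $0.4$ in modulus with probability greater than $2/3$. Hence $\omega$ is $(e^{-Cw},1/2)$-nondegenerate after enlarging $C$.

\emph{The matrix and part (a).}
Let $J\in\R^{r\times r}$ have ones on its first sub- and superdiagonal and zeros elsewhere. Let $D\in\R^{m\times m}$ be diagonal with distinct entries in $[0,1]$, and put
\[
H:=\tfrac13\bigl(I_m\otimes J+D\otimes e_re_r^\Ttran\bigr),\qquad\norm H\le1.
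\]
The diagonal blocks of $3H$ are unreduced tridiagonal. Their characteristic polynomials are $\chi_r-D_{ii}\chi_{r-1}$, where $\chi_j$ is that of the leading $j\times j$ part of $J$. Since $\chi_r$ and $\chi_{r-1}$ have no common root, $H$ has simple eigenvalues.

For small $\beta>0$, put $M=\lfloor sw\log(1/\beta)/(5\sqrt\gamma)\rfloor$ and
\[
A:=\diag\{(1+2\gamma)I+\beta H,\ \Lambda_\perp\}.
\]
Here $\Lambda_\perp$ consists of the roots $t_1,\dotsc,t_M$ of the Chebyshev polynomial $\cheb_M$. We repeat each root so often that, with probability at least $0.95$, all $M$ corresponding Gaussian blocks of $\Omega$ have $\sigma_b\ge1$. As $\beta\to0$, the ratio $\gap_1/\beta$ has a positive finite limit and the exterior gap tends to $\gamma/(1+\gamma)$.

Let $\Xi$ consist of the first $k$ rows of $\Omega$. Since $Jv(\vartheta)-2\cos\vartheta\,v(\vartheta)$ is a multiple of $e_r$, the space $\Kr_\ell(H,\Xi)$ lies in the sum of $\Kr_{\ell-1}(H,I_m\otimes e_r)$ and the span of the $bs$ vectors $\zeta_i\otimes v(\vartheta_i)$. For $\ell=sw$, its dimension is at most $m(sw-1)+bs<k$. Hence there is a unit vector $x\in\R^k$ with
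\begin{equation}\label{eq:missed}
x^\Ttran H^j\Xi=0\qquad\text{for }0\le j<sw=kw/(2b).
\end{equation}
This proves (a).

\emph{Part (b).}
A unit vector $y\in\Kr_M(A,\Omega)$ has the form $y=\sum_{j<M}A^j\Omega c_j$. Write $P(t)=\sum_jt^jc_j=\sum_j\cheb_j(t)a_j$. The bound on the Gaussian blocks and discrete orthogonality give
\[
1\ge\sum_i\norm{P(t_i)}^2\ge\frac M2\sum_j\norm{a_j}^2.
\]
For $\abs{z-1}\le3\gamma$ we have $\abs{\cheb_j(z)}\le\cheb_j(1+3\gamma)\le e^{j\sqrt{6\gamma}}$, and so $\norm{P(z)}\le\sqrt2\,e^{M\sqrt{6\gamma}}\le\sqrt2\,\beta^{-sw/2}$. By Cauchy's estimate, the Taylor coefficients $P_j$ of $P$ at $1+2\gamma$ satisfy $\norm{P_j}\le\sqrt2\,\beta^{-sw/2}\gamma^{-j}$.

The first $k$ entries of $y$ form the vector $\sum_j\beta^jH^j\Xi P_j$. Extend $x$ by zeros. For $\beta\le\gamma/2$, equation \eqref{eq:missed} gives
\[
\abs{x^\Ttran y}\le3\norm\Xi\,\gamma^{-sw}\beta^{sw/2}.
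\]
With probability at least $0.95$ we have $\norm\Xi^2\le20kb$, and then the right-hand side is below $1/\sqrt2$ for small $\beta$. So the tangent is at least $1$ for all $\ell\le M$. Finally, $\gap_1\ge\beta^2$ for small $\beta$, so the condition in (b) implies $\ell\le M$.
\end{proof}

\subsection{The exact exponent for independent entries}

By Theorem~\ref{thm:lower}, depth $k/b$ requires more than nondegeneracy. We show that independent entries with bounded densities are sufficient.

The proof uses the fundamental matrix polynomials of \cite{Shao} and the resolvent form of a monic matrix polynomial \cite{GLR}. We control their growth through a differential equation whose coefficients are logarithmic derivatives of $\det K$. Identities of this kind are familiar from the theory of isomonodromic deformations \cite{JM}.

\begin{theorem}\label{thm:exact}
Let $A$ be Hermitian with decomposition \eqref{eq:decomp}, where $k=bd<n$, $d\ge2$ and $\gap_b>0$. Let $\Omega$ have independent real entries with second moments at most one and densities at most $\rho$, where $\rho\ge1$. For $0<\delta<1$, with probability at least $1-3\delta$,
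\[
\tan\angle\bigl(\range(Q),\Kr_d(A,\Omega)\bigr)\le\Bigl(\frac{\rho n}\delta\Bigr)^{Cd}\,\gap_b^{-(d-1)}.
\]
\end{theorem}

\begin{proof}
Use the normalization and the matrices $\Xi,K,K_\perp$ from the proof of Theorem~\ref{thm:main}, with $N=d$ and $\Delta=\gap_b$. If the rows of $\Xi$ run cyclically through the $b$ coordinate vectors, then $K$ is a permuted direct sum of nonsingular Vandermonde matrices. So $\det K$ is a nonzero polynomial in $\Omega$, and $K$ is invertible almost surely.

\emph{Step 1: a differential equation.}
Let $W$ be the last block row of $K^{-1}$, and put
\[
F(z):=[I,zI,\dotsc,z^{d-1}I]K^{-1},\qquad P(z):=z^dI-F(z)\Lambda^d\Xi.
\]
Then $F(z)\Lambda^j\Xi=z^jI$ for $j<d$. Multiplying by $K$ on the right verifies the identity $F(z)(z-\Lambda)=P(z)W$. Together with $F(z)\Xi=I$, it gives
\[
P(z)^{-1}=W(z-\Lambda)^{-1}\Xi\quad\text{and}\quad P'(\lambda_i)We_i=F(\lambda_i)e_i.
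\]
Let $U\in\C^{b\times k}$ have the columns $F(\lambda_i)e_i$. Then
\begin{equation}\label{eq:ode}
P'(z)P(z)^{-1}=U(z-\Lambda)^{-1}\Xi,
\end{equation}
because both sides vanish at infinity and have only simple poles, with the same residues.

\emph{Step 2: bounds on the coefficients.}
Row $i$ of $K$ is $e_i^\Ttran\Xi\,[I,\lambda_iI,\dotsc,\lambda_i^{d-1}I]$. Hence the differential of $\log\det K$ is $\operatorname{tr}(UQ^*\,\mathrm d\Omega)$. In other words, the entries of $UQ^*$ are the logarithmic derivatives of $\det K$ with respect to the entries of $\Omega$.

In a single entry, $\det K$ is a polynomial of degree at most $d$. Its logarithmic derivative exceeds $T$ in modulus only within distance $d/T$ of a root, which has conditional probability at most $2\rho d^2/T$. Taking $T=2\rho nbd^2/\delta$, we get $\norm U\le\sqrt{nb}\,T$ with probability at least $1-\delta$.

Every unit vector $x\in\C^n$ has an entry of modulus at least $n^{-1/2}$, so $\Pr(\abs{x^*\omega_j}<\eta)\le2\rho\sqrt n\,\eta$. We apply Lemma~\ref{lem:window}(b) to all sets of $b$ consecutive rows of $\Xi$, and Markov's inequality to $\norm\Omega_\fro$. Thus, with probability at least $1-3\delta$ and with $\mu=(\rho n/\delta)^C$,
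\begin{equation}\label{eq:mu}
\norm U\norm\Xi\le\mu,\qquad\norm\Omega_\fro\le\mu,\qquad\norm{y^*\Xi}\ge\norm y/\mu,
\end{equation}
where $y$ is any vector supported on at most $b$ consecutive indices.

\emph{Step 3: growth of $F$.}
Put $\varrho=\Delta/(2b)$. Cut the list $\lambda_1,\dotsc,\lambda_k$ at all gaps of size at least $2\varrho$. Each resulting group $S$ has at most $b$ elements and diameter less than $\Delta$. Let $\mathcal C_S$ be the curve at distance $\varrho$ from the convex hull of $S$. It has length at most $2\pi\Delta$ and stays at distance at least $\varrho$ from all $\lambda_i$.

For $z\in\mathcal C_S$, consider the polynomial of degree $d-1$
\[
E_z(t):=\frac{P(t)P(z)^{-1}-I}{t-z}.
\]
On the disc $\abs{t-z}\le\varrho/(2\mu)$, equations \eqref{eq:ode} and \eqref{eq:mu} give $\norm{P'(t)P(t)^{-1}}\le2\mu/\varrho$. By Gr\"onwall's inequality, $\norm{P(t)P(z)^{-1}-I}\le e-1<2$ there. So $\norm{E_z}\le4\mu/\varrho$ on the disc. The maximum principle for $E_z(t)/(t-z)^{d-1}$ outside the disc yields $\norm{E_z(t)}\le(4\mu/\varrho)^d$ for $\abs{t-z}\le2$, and in particular for $t\in[0,1]$.

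Let $F_S$ and $\Xi_S$ be the columns of $F$ and the rows of $\Xi$ indexed by $S$. Taking residues in $z$ gives
\[
F_S(t)\,\Xi_S=\frac1{2\pi\mathrm i}\oint_{\mathcal C_S}E_z(t)\,dz,
\]
first for $t$ different from all $\lambda_i$, and then for all $t$ by continuity. By \eqref{eq:mu}, $\norm{F_S(t)}\le\mu(8b\mu)^d\Delta^{1-d}$ on $[0,1]$.

Each row of $K_\perp K^{-1}$ is a row of $Q_\perp^*\Omega$ times the value of $F$ at an eigenvalue in $\Lambda_\perp$. Therefore $\norm{K_\perp K^{-1}}\le\sqrt k\,\mu^2(8b\mu)^d\Delta^{1-d}$, and \eqref{eq:tan} completes the proof.
\end{proof}

The exponent $d-1$ is optimal already for Gaussian entries \cite[Example~2]{KS}.

\subsection{Non-Hermitian matrices}

Proposition~\ref{prop:rich} does not use symmetry, so it also applies to the subspaces built by the block Arnoldi method. For $B\in\C^{k\times k}$, put
\[
\sep_g(B):=\min_{z\in\C}\sigma_{k-g}(B-zI).
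\]
This quantity is positive exactly when all geometric multiplicities are at most $g$. For Hermitian $B$, it is half of the absolute gap of order $g$.

\begin{theorem}\label{thm:general}
Let $A\in\C^{n\times n}$ satisfy $\norm A\le1$. Let $Y\in\C^{n\times k}$ have orthonormal columns, with $Y^*A=BY^*$. Let $1\le g\le b<k$, $\sep_g(B)>0$ and $0<\delta<1$, and let the columns of $\Omega$ be independent and $(\alpha,p)$-nondegenerate. Put
\[
\Gamma:=\frac{2k}{\alpha p\delta\,\sep_g(B)},\qquad N:=\Bigl\lceil\frac{Ck}{pb}\log\Gamma\Bigr\rceil.
\]
If $pb\ge\max\{6g,C\log\Gamma\}$, then with probability at least $1-3\delta$,
\[
\sigma_k\bigl(Y^*[\Omega,A\Omega,\dotsc,A^{N-1}\Omega]\bigr)\ge\Gamma^{-CN}.
\]
\end{theorem}

Orthogonal polynomials no longer provide a regular norm. We replace them by a random polynomial.

\begin{lemma}\label{lem:kac}
Let $0<\sigma\le1$. Suppose that a Hilbert space norm on $\poly_N$ satisfies
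\[
\tfrac12\sigma\norm h\le\norm{\phi_zh}\le2\norm h\qquad\text{for all }h\in\poly_{N-1}\text{ and }z\in\C.
\]
Then its restriction to $\poly_{N-1}$ is $(12\sqrt N/\sigma)$-regular.
\end{lemma}

\begin{proof}
Let $\psi$ be a standard complex Gaussian element of $\poly_N$. Almost surely it has $N$ simple roots. Given $\psi(z)=0$, the derivative $\psi'(z)$ is a centered complex Gaussian with standard deviation
\[
D(z)=\max\{\abs{u'(z)}:\ u\in\poly_N,\ u(z)=0,\ \norm u\le1\}.
\]
Let $f_z$ be the density of $\psi(z)$. The Kac--Rice formula \cite[Ch.~6]{AW} states that the expected number of roots with $\abs{\psi'(z)}>aD(z)$ is
\[
\int_\C\E\bigl[\abs{\psi'(z)}^2\,\mathbf 1_{\abs{\psi'(z)}>aD(z)}\ \big|\ \psi(z)=0\bigr]f_z(0)=(1+a^2)e^{-a^2}\int_\C D(z)^2f_z(0).
\]
This equals $N$ for $a=0$, and hence $2N/e$ for $a=1$. Also $\E\norm\psi^2=N+1\le2N$. Since $2(1-2/e)+2/9<1$, Markov's inequality gives a $\psi$ with $\norm\psi\le3\sqrt N$ and at least $N/2$ roots $z_i$ satisfying $\abs{\psi'(z_i)}>D(z_i)$.

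For $h=\sum_jc_jl_j$, we apply the definition of $D(z_i)$ to $u=(t-z_i)h$ and get
\[
\abs{c_i}\,\frac{\abs{\psi'(z_i)}}{\norm{\psi_i}}=\abs{h(z_i)}\le2D(z_i)\max\{1,\abs{z_i}\}\norm h.
\]
The hypothesis gives $\max\{1,\abs{z_i}\}\norm{\psi_i}\le2\norm\psi/\sigma$. Thus $\abs{c_i}\le12\sqrt N\norm h/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The matrix in the statement is $K$ from \eqref{eq:K}, with $\Xi=Y^*\Omega$. Note that $\sep_g(B)\le1$. Put
\[
R=\frac k{\sqrt\delta},\qquad\sigma_0=\frac{\alpha^2}{4R^2},\qquad\sigma=\frac{\sep_g(B)\,\sigma_0}{8R},\qquad\theta=\Bigl(\frac\sigma2\Bigr)^N,\qquad\kappa=\frac{12\sqrt N}\sigma.
\]
Then $\log(1/\sigma)=O(\log\Gamma)$, and $\norm\Xi\le R$ except with probability $\delta$.

We first prove a quantitative form of the Hautus condition \cite{Hautus}: except on a further event of probability $\delta$,
\begin{equation}\label{eq:hautus}
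\max\{\norm{y^*(B-zI)},\norm{y^*\Xi}\}\ge\sigma\norm y\qquad\text{for all }y\in\C^k\text{ and }z\in\C.
\end{equation}
This is clear for $\abs z>2$. For fixed $z$, split a unit vector orthogonally as $y=y_1+y_2$, with $y_1$ in the span of the last $g$ left singular vectors of $B-zI$. By Lemma~\ref{lem:window}(a), except with probability $e^{-pb/8}$, we have $\norm{y_1^*\Xi}\ge\sigma_0\norm{y_1}$ for all such $y_1$. If $\norm{y_2}\ge\sigma_0/(4R)$, then $\norm{y^*(B-zI)}\ge2\sigma$. Otherwise $\norm{y^*\Xi}\ge\sigma_0/2\ge2\sigma$. A union bound over a $\sigma$-net of the disc $\abs z\le2$, with $O(\sigma^{-2})$ points, proves \eqref{eq:hautus}.

For large $C$, Proposition~\ref{prop:rich} applies with the above $\theta$, $\kappa$ and $R$, and it fails with probability at most $\delta$. Fix a unit vector $x$ and consider the property
\begin{equation}\label{eq:step}
\norm{(t-z)h}_x\ge\sigma\norm h_x\qquad\text{for all }z\in\C.
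\end{equation}
It implies $\norm{\phi_zh}_x\ge\frac12\sigma\norm h_x$, where for $\abs z>2$ we use $\norm B\le1$ instead.

If \eqref{eq:step} holds for all $h\in\poly_{N-1}$, then multiplying in one factor at a time gives $\norm h_x\ge\theta\,\Mah(h)$ on $\poly_N$. By Lemma~\ref{lem:kac}, $x$ is $(\theta,\kappa)$-rich, and so $\norm{x^*K}>\tau^2$.

Otherwise, let $h\in\poly_{N-1}$ violate \eqref{eq:step}, with least degree and $\Mah(h)=1$. The same argument gives $\norm h_x\ge\theta$. Applying \eqref{eq:hautus} to $y^*=x^*h(B)$ yields $\norm{y^*\Xi}\ge\sigma\theta$. By \eqref{eq:filter}, $\norm{x^*K}\ge2^{-N}\sigma\theta\ge\tau^2$.

Thus $\sigma_k(K)\ge\tau^2\ge\Gamma^{-CN}$.
\end{proof}

\subsection{Applications}\label{sec:app}

\paragraph{Eigenvalue computation:}
Let $\Lambda$ hold the $k$ largest eigenvalues of a Hermitian matrix $A$, with exterior gap $\gamma>0$. Apply the Chebyshev polynomial of degree $j$ for the interval $[\lambda_{\min}(A),\lambda_{k+1}]$ to the subspace in \eqref{eq:tan}. As usual, this divides the bound on the tangent by at least $\cheb_j(1+2\gamma)\ge\frac12e^{j\sqrt\gamma}$. Under the assumptions of Theorem~\ref{thm:main}(a), with probability at least $1-3\delta$, the tangent therefore falls below $\epsilon<1$ after
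\begin{equation}\label{eq:cost}
O\biggl(\frac1{\sqrt\gamma}\Bigl(\frac kp\,\log\frac2{\alpha p}\,\log\frac2{\gap_g}+b\log\frac n{\delta\epsilon}\Bigr)\biggr)
\end{equation}
matvecs. For $p=1/2$ and $\log(1/\alpha)\lesssim b\lesssim k$, Theorem~\ref{thm:lower}(b) matches the first term up to a constant factor as the gaps tend to zero. Under the assumptions of Theorem~\ref{thm:main}(b), the count \eqref{eq:cost} holds with $g=b$, with $\alpha p\delta$ in place of $\alpha p$, and with $\delta\epsilon\eta$ in place of $\delta\epsilon$. We give three examples, each for a fixed $\delta$.

\emph{Random signs.} A vector of four-wise independent signs satisfies $\E(x^\Ttran\omega)^4\le3$ for real unit vectors $x$. By the Paley--Zygmund inequality, it is $(1/2,1/12)$-nondegenerate. For $C\log k\le b<k$, the cost is
\[
O\bigl(\gamma^{-1/2}\bigl(k\log(2/\gap_{\lfloor b/72\rfloor})+b\log(n/\epsilon)\bigr)\bigr).
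\]

\emph{Kronecker products.} Let $\omega=\zeta_1\otimes\dotsb\otimes\zeta_\nu$ have independent standard Gaussian factors of length at least two. A standard Gaussian scalar $\zeta$ satisfies $\E\abs\zeta^{-1/2}<2$. Integrating out one factor at a time and using the convexity of $t^{-1/4}$ gives $\E\abs{x^\Ttran\omega}^{-1/2}\le2^\nu$ for real unit vectors $x$; moment bounds of this type are also used in \cite{KS}. Hence $\Pr(\abs{x^*\omega}<t)\le2^{\nu+1}\sqrt t$ for all unit vectors $x$. Theorem~\ref{thm:main}(b) applies with $\alpha=4^{-\nu-2}$, $p=1/2$ and $\eta=(\delta/(2^{\nu+1}kb))^2$. For every $b<k$, the cost is
\[
O\bigl(\gamma^{-1/2}\bigl(\nu k\log(2/\gap_b)+b\log(n/\epsilon)\bigr)\bigr).
\]
The number of matvecs is linear in the number of factors, although $\alpha$ is exponentially small.

\emph{Gaussian vectors.} This is the case $\nu=1$. The count in \cite[Sec.~2.3]{KS}, whose gap has a slightly more favorable normalization, contains the additional term $bk/\sqrt\gamma$. The count in \cite{CEMMR} has $\gap_1$ in place of $\gap_b$.

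\paragraph{Low-rank approximation:}
Let $A=\widehat A\widehat A^\Ttran$ for a real matrix $\widehat A$, let $Q$ hold its $k$ leading eigenvectors, and let $\Omega$ be real. We use the following result of \cite{MM,MMM}, in the form given in \cite[Thm.~3.2]{CEMMR}. Suppose that the range of a starting block contains a $k$-dimensional subspace whose angle to $\range(Q)$ has squared secant at most $L$. Then $O(\epsilon^{-1/2}\log(nL/\epsilon))$ block Krylov steps yield a rank-$k$ approximation of $\widehat A$ whose spectral and Frobenius errors are within a factor $1+\epsilon$ of optimal.

Theorem~\ref{thm:main} bounds $L$ for the block $[\Omega,A\Omega,\dotsc,A^{N-1}\Omega]$. So all of the above counts hold for low-rank approximation with $\gamma$ replaced by $\epsilon$, and no exterior gap is needed.

\section{Conclusion}

For independent initial vectors and $b\gtrsim\log k$, the small-ball condition used to find one eigenvector also makes RSBL cluster robust. For $p=1/2$ and $\log(1/\alpha)\lesssim b\lesssim k$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case depth up to constants as $(k/b)\log(2/\alpha)$. Two questions remain open. Theorem~\ref{thm:exact} needs densities, and we do not know whether random signs attain the exact depth $k/b$ with high probability for large $b$. We also do not know whether the additional logarithmic factors in Theorem~\ref{thm:general} are necessary.

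\begin{thebibliography}{99}\small

\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{Ahlfors} L.~V. Ahlfors. Zur Theorie der \"Uberlagerungsfl\"achen. \emph{Acta Math.}, 65:157--194, 1935.

\bibitem{AMNSW} S.~Arya, D.~M. Mount, N.~S. Netanyahu, R.~Silverman, and A.~Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. \emph{J. ACM}, 45:891--923, 1998.

\bibitem{AW} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{BGKL} Z.~Bujanovi\'c, L.~Grubi\v{s}i\'c, D.~Kressner, and H.~Y. Lam. Subspace embedding with random Khatri--Rao products and its application to eigensolvers. arXiv:2405.11962, 2024.

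\bibitem{CEMT} C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.

\bibitem{CEMMR} T.~Chen, E.~N. Epperly, R.~A. Meyer, C.~Musco, and A.~Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486, 2025.

\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman. \emph{Matrix Polynomials}. Academic Press, 1982.

\bibitem{Hautus} M.~L.~J. Hautus. Controllability and observability conditions of linear autonomous systems. \emph{Indag. Math.}, 31:443--448, 1969.

\bibitem{JM} M.~Jimbo and T.~Miwa. Monodromy preserving deformation of linear ordinary differential equations with rational coefficients. II. \emph{Physica D}, 2:407--448, 1981.

\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015(23):12991--13008, 2015.

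\bibitem{KS} D.~Kressner and N.~Shao. Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030, 2026.

\bibitem{MMM} R.~A. Meyer, C.~Musco, and C.~Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. In \emph{Proc. SODA}, 2024. arXiv:2305.02535.

\bibitem{MM} C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{Nie} Z.~Nie. Matrix anti-concentration inequalities with applications. In \emph{Proc. STOC}, 2022.

\bibitem{PV} R.~Peng and S.~Vempala. Solving sparse linear systems faster than matrix multiplication. In \emph{Proc. SODA}, 2021.

\bibitem{RV} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 218:600--633, 2008.

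\bibitem{Shao} N.~Shao. A structural bound for cluster robustness of randomized small-block Lanczos. arXiv:2507.10144, 2025.

\end{thebibliography}

\end{document}
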